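# Can Approximate POMDP Planning Beat the Covering Number?

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) can be solved approximately in time polynomial in the covering number of its reachable belief space. This guarantee depends only on the dynamics and the sensors, which we call the environment. We prove converses that hold for every environment. The relevant quantity is the *essential* covering number, which discounts beliefs that no policy is likely to reach. We show that, up to a polynomial change of accuracy, it is polynomially equivalent to the number of beliefs that a point-based planner must sample to handle all rewards. We also show that any environment in which the agent can steer to $2^m$ separated beliefs encodes satisfiability in $m$ variables. Under a nonuniform exponential time hypothesis, a family of environments with small optimal reachable spaces is therefore tractable if and only if its essential covering number is polynomial. The proofs rest on one construction: entropy shaping turns smooth belief rewards, convex or not, into ordinary POMDP rewards without changing the hidden dynamics.

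## 1 Introduction

Point-based algorithms solve POMDPs that are far too large for exact methods. Hsu, Lee, and Rong [9] offered an explanation: approximate planning takes time polynomial in the covering number of the set of reachable beliefs. They proposed this number as the measure of difficulty for point-based planning, and later experiments supported the proposal [23]. An upper bound, however, does not show that the measure is the right one.

The Tag problem [17] gives reason for doubt. The bound in [9] on its $\delta$-covering number is $30(30/\delta)^{30}$, yet good policies are found in seconds. Practical solvers have two advantages that the bound ignores. They exploit the convexity of the value function through $\alpha$-vectors, and they concentrate on the beliefs that an optimal policy visits [12]. Either advantage might make some environments easy in spite of a huge covering number. The known hardness results do not exclude this, because each builds its own environment.

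In this paper we take the environment as given and vary only the rewards. Our measure is the essential covering number $\mathcal N(\delta)$, the size of the smallest set that stays within expected distance $\delta$ of the belief under every policy. We obtain three results (Section 4).

- In every environment, about $\mathcal N$ sampled beliefs suffice for planning, and they can be found efficiently. Every point-based planner needs $\Omega(\sqrt{\mathcal N})$ samples, and $\mathcal N$ samples if it never errs. The scales in these bounds are polynomially related, and no complexity assumption is needed.
- If the agent can steer to $2^m$ separated beliefs, then satisfiability in $m$ variables reduces to approximate planning in that same environment. This applies to all algorithms and to explicitly given POMDPs.
- Under a nonuniform exponential time hypothesis, any family of environments whose optimal reachable spaces have small covers is tractable exactly when $\mathcal N$ is polynomial.

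The obstacle to such results is convexity. We would like to hide a reward at an arbitrary reachable belief, but expected rewards in a POMDP are convex in the belief, and most reachable beliefs may lie inside the convex hull of a few others. We remove the obstacle by paying the agent for the *increase* in the entropy of its belief. This payment is convex in every environment. Summed over time, it becomes the entropy itself, which is strongly concave and can offset the curvature that we add to make another reward convex.

Our hard rewards are constructed, so the results do not say that a particular benchmark is hard with its own reward. They determine what can be guaranteed from the dynamics and the sensors alone. Section 5 applies them to the structural properties studied in [9].

## 2 Related Works

POMDPs are hard to solve and to approximate in the worst case [16, 13]. Planning remains NP-hard when an optimal reachable space has a small cover [9]. Covering numbers have also been used to analyze heuristic search [22] and offline learning [24]. For observable POMDPs, there are quasi-polynomial upper bounds and corresponding conditional lower bounds [7]. The lower bounds in these works, like the classical bounds for continuous dynamic programming [4], are free to choose the dynamics. Our question is instead modeled on the results that treewidth is necessary for constraint satisfaction and inference on any given class of graphs [8, 14, 3].

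Convex belief rewards were introduced in [1], and they can be implemented by prediction actions [20]. Nonconvex Lipschitz rewards have been handled by replacing $\alpha$-vectors with cones [5]. Our construction is a form of potential-based shaping [6]. The closest precedent that we know is the work of Molloy and Nair [15], who use the concavity of conditional entropy to make the optimization of trajectory entropy accessible to standard solvers. Lemma 1 rests on the same classical fact. We use it to realize general nonconvex rewards.

Our upper bound combines real-time dynamic programming [2], exploration in metric spaces [11], and the usual analysis of point-based backups [17, 19]. Our reduction uses periodic random projections, as in [18], and a second-moment hashing argument in the style of [21].

## 3 Preliminaries

An *environment* is a tuple $E=(S,A,O,T,Z,b_0,H)$. It consists of $n=|S|$ states, finite sets of actions and observations, transition and observation probabilities $T(s,a,s')$ and $Z(s',a,o)$, an initial belief, and a horizon. The probabilities are rational, and $|E|$ is the length of the description, with $H$ in unary.

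We write $p(o|b,a)$ for the probability of an observation and $\tau(b,a,o)$ for the updated belief. Policies may be randomized and may depend on the history. The belief at step $t\in\{0,\dots,H-1\}$ is $b_t$, and $\mathcal R_t$ is the finite set of its possible values. Distances are in the $l_1$ norm unless marked otherwise, and $\operatorname{dist}(b,\emptyset)=2$. A set is *$\delta$-separated* if its points are at pairwise distance at least $\delta$.

A *task* on $E$ specifies the rewards. Step $t$ proceeds as follows.

1. The agent commits to an action $a$ and a *declaration* $c$.
2. It is shown a uniformly random *question* $q$ and gives an *answer* $d$.
3. It earns $R_t(s,a,c,q,d)\in[-1,1]$, and the environment executes $a$.

Declarations, questions, and answers range over finite sets and affect only the reward. As in [9], rewards are not observed. The size of a task is the size of the table $R$. A *decision* consists of $a$, $c$, and an answer to each question. Its *reward vector* in $[-1,1]^S$ is the average of $R_t$ over the questions. With the best answers, the expected reward is

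$$\rho_t(b,a,c)=\mathrm E_q\max_d\sum_s b(s)R_t(s,a,c,q,d),$$

and the optimal value is $V^*=\max_\pi \mathrm E^\pi\sum_t\rho_t(b_t,a_t,c_t)$.

An environment with a task is an ordinary POMDP of polynomial size with $2H$ moves. The step, the commitment, and the question are fully observed variables, so they multiply the covering number by only a polynomial factor. To obtain a discounted POMDP, take $\gamma=1-1/(2H)$ and multiply the reward of move $j$ by $\gamma^{-j}\le e$. Conversely, a truncated discounted POMDP is a task with one declaration, one question, and one answer.

Let $\Phi(b)=\sum_s b(s)\ln b(s)$ be the negative entropy. Pinsker's inequality gives

$$\Phi\Big(\frac{b+z}{2}\Big)\le\frac{\Phi(b)+\Phi(z)}2-\frac{\|b-z\|^2}{8}.\tag{1}$$

The expected increase in entropy under action $a$ is

$$G_a(b)=\Phi(b)-\sum_o p(o|b,a)\,\Phi(\tau(b,a,o)).$$

**Lemma 1** *In every environment, $G_a$ is convex. More precisely, let*

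$$M_{ss'o}=T(s,a,s')Z(s',a,o),\quad u_{ss'o}=b(s)M_{ss'o},\quad y_{s'o}=\sum_s u_{ss'o},\quad p_o=\sum_{s'}y_{s'o},$$

*and let $\psi(u,y)=u\ln(u/y)$, with $\psi(0,y)=0$. Then*

$$G_a(b)=\sum_{s,s',o}\psi(u_{ss'o},y_{s'o})+\sum_o\psi(p_o,1)-\sum_{s,s',o}u_{ss'o}\ln M_{ss'o}.\tag{2}$$

**Proof.** We have $\sum u\ln u=\Phi(b)+\sum u\ln M$ and $\sum u\ln y=\sum y\ln y$. The expected value of $\Phi$ after the update is $\sum y\ln y-\sum p\ln p$. These identities give (2). The function $\psi$ is jointly convex, and $u$, $y$, and $p$ are linear in $b$. $\square$

## 4 The Essential Covering Number and the Cost of Planning

A belief that is unlikely under every policy cannot affect an additive approximation. A converse must therefore use a covering number that discounts such beliefs.

**Definition 1** A set $B$ of beliefs is an *essential $\delta$-cover at step $t$* if $\mathrm E^\pi\operatorname{dist}(b_t,B)\le\delta$ for every policy $\pi$. The *essential covering number* $\mathcal N(\delta)$ is the least $N$ such that every step has an essential $\delta$-cover of size at most $N$.

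Clearly $\mathcal N(\delta)$ is at most the covering number of [9]. In an open-loop environment, where there is only one observation, it equals the largest covering number of the sets $\mathcal R_t$. Since distances are at most 2, if $B$ is *not* an essential $\delta$-cover at step $t$, then some policy satisfies

$$\Pr[\operatorname{dist}(b_t,B)>\delta/2]>\delta/4.\tag{3}$$

**Definition 2** A *point-based planner* knows the environment and has unlimited computation and randomness. It learns about the task only by *sampling* pairs $(t,b)$ of its choice. For each action, the reply gives a decision with the highest immediate reward at $b$, together with its reward vector. Ties are broken in a fixed order. The planner returns a policy that uses only decisions that it has received.

This describes the policies produced by point-based backups, and it places no restriction on how beliefs are selected. We start with the upper bound.

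**Theorem 1** *There is a randomized point-based planner that always returns an $\epsilon$-optimal policy, for $0<\epsilon\le1$. It samples $K$ beliefs per step, where*

$$\mathrm E[K]\le\frac{8H^3}{\epsilon}\,\mathcal N\!\left(\frac{\epsilon}{32H^3}\right),$$

*and its running time is polynomial in $K$, $1/\epsilon$, and the input size.*

**Proof.** Put $\delta=\epsilon/(2H)$. We first construct sets $B_t$ without looking at the task. For the current sets, let

$$Y_t(b)=\max_\pi\mathrm E^\pi\Big[\sum_{j\ge t}\operatorname{dist}(b_j,B_j)\;\Big|\;b_t=b\Big].$$

This function is $2H$-Lipschitz. To see this, fix a map from observation histories to actions. The term for step $j$ equals $\sum_h\min_{x\in B_j}\big\|m_h-\|m_h\|x\big\|$, where $m_h$ is the unnormalized belief after history $h$. Each summand is 2-Lipschitz in $m_h$, and changing $b$ to $b'$ changes the vectors $m_h$ by at most $\|b-b'\|$ in total. If $B_j$ is empty, the term is constant.

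We maintain $2H$-Lipschitz functions $U_t\ge Y_t$. Initially $B_t=\emptyset$ and $U_t\equiv2H$ for $t<H$, and $U_H\equiv0$ throughout. While $U_0(b_0)>\delta$, we simulate a trial from $b_0$. At step $t$, the trial takes the action that maximizes $\sum_o p(o|b_t,a)U_{t+1}(\tau(b_t,a,o))$. Let $u_t$ be this maximum, rounded up to a multiple of $\delta/(4H)$. After the trial, we insert each $b_t$ into $B_t$ and set

$$U_t(b)\leftarrow\min\{U_t(b),\;u_t+2H\|b-b_t\|\}.$$

Insertions only decrease $Y_t$, and afterwards $Y_t(b_t)\le u_t$. The invariant is thus preserved. On termination, every policy satisfies $\sum_t\mathrm E\operatorname{dist}(b_t,B_t)\le\delta$.

To count the trials, let $C_t$ be essential $\delta/(16H^2)$-covers of size at most $N=\mathcal N(\delta/(16H^2))$. The potential $\sum_t\sum_{x\in C_t}U_t(x)$ lies in $[0,2H^2N]$. By considering the point of $C_t$ nearest to $b_t$, we see that a trial lowers it by at least

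$$\sum_t\big(U_t(b_t)-u_t-4H\operatorname{dist}(b_t,C_t)\big).$$

A trial follows a policy, and the first two terms telescope in expectation. The expected decrease is therefore at least $U_0(b_0)-\delta/4-\delta/4\ge\delta/2$. Hence the expected number of trials is at most $4H^2N/\delta$, which is the stated bound.

Now perform $\alpha$-vector backups on $B_{H-1},\dots,B_0$. The resulting function $V_t$ agrees on $B_t$ with the exact backup of $V_{t+1}$. Both functions are $H$-Lipschitz, so they differ at $b$ by at most $2H\operatorname{dist}(b,B_t)$. Summing along an optimal policy gives $V_0(b_0)\ge V^*-2H\delta=V^*-\epsilon$. The policy graph defined by the backups attains $V_0(b_0)$. $\square$

The question of how to find a cover of the reachable space was left open in [9]. The first part of this proof answers it for essential covers over a finite horizon.

We now turn to the construction behind the lower bounds. Fix a constant $k$. We call a function of the belief *$\Lambda$-simple* if it is a sum of at most $\Lambda$ terms $F(w_1\cdot b,\dots,w_k\cdot b)$. Here the vectors $w_j\in[-\Lambda,\Lambda]^S$ are rational, and $F$ is a $C^2$ function whose values and first and second partial derivatives are bounded by $\Lambda$. We assume that the terms have polynomial-size descriptions from which $F$ and $\nabla F$ can be evaluated in polynomial time. No convexity is assumed.

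**Theorem 2** *Let $|E|\le\Lambda$, and let $f_{t,c}$ be a $\Lambda$-simple function for each step $t$ and each of at most $\Lambda$ declarations $c$. Put $\lambda=k^2\Lambda^5$. For any $0<\xi\le1$, one can construct in time polynomial in $\Lambda/\xi$ a task on $E$, with rewards bounded by a polynomial in $\Lambda/\xi$ instead of 1, such that for all $t,b,a,c$,*

$$\big|\rho_t(b,a,c)-f_{t,c}(b)-\lambda\Phi(b)-\lambda(H-1-t)G_a(b)\big|\le\xi.\tag{4}$$

*Consequently, every policy that gives the best answers has value within $H\xi$ of*

$$\lambda H\Phi(b_0)+\mathrm E\sum_t f_{t,c_t}(b_t).\tag{5}$$

**Proof.** In expectation, $\Phi(b_t)+(H-1-t)G_{a_t}(b_t)$ equals $(H-t)\Phi(b_t)-(H-1-t)\Phi(b_{t+1})$. These terms telescope, so (4) implies (5).

Call a function *representable* if, for every integer $J$, it is within $1/J$ of a maximum of affine functions whose number and coefficients are bounded by a polynomial in $\Lambda J$. On the simplex, affine functions are linear. A sum of polynomially many representable functions can be implemented by a task: the question selects a summand, the answer selects one of its linear functions, and the reward is multiplied by the number of questions. It therefore suffices to write $f_{t,c}+\lambda\Phi$ and $G_a$ as such sums.

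For $0\le x\le1$ and $0<\theta\le1$, the gap between $x\ln x$ and its tangent at $\theta$ is $x\ln(x/\theta)-x+\theta$. This is nonnegative, and it is at most $\theta-x$ when $\theta\ge x$. Taking $x=u/y$, we obtain for $0\le u\le y\le1$

$$0\le\psi(u,y)-\max_{\theta\in\{1/J,2/J,\dots,1\}}\big(u(1+\ln\theta)-\theta y\big)\le 1/J.$$

Thus every term of (2) is representable. The function $x\ln x-x^2/2$ is convex on $[0,1]$, and its tangent gaps are smaller still. So $\Phi(b)-\frac12\|b\|_2^2$ is also a sum of representable functions.

It remains to treat $f_{t,c}+\frac\lambda2\|b\|_2^2$. For one term $F$, write $z_j=w_j\cdot b$. Lagrange's identity gives

$$F(z)+\frac{k\Lambda}2\sum_j\|w_j\|_2^2\,\|b\|_2^2=\Big[F(z)+\frac{k\Lambda}2\|z\|_2^2\Big]+\frac{k\Lambda}2\sum_j\sum_{s<s'}\big(w_j(s)b(s')-w_j(s')b(s)\big)^2.$$

The Hessian of $F$ has norm at most $k\Lambda$, so the bracket is a convex function of $k$ variables with Hessian norm at most $2k\Lambda$. Its tangent planes on a polynomial-size grid in $[-\Lambda,\Lambda]^k$ show that it is representable. The same holds for each square.

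All the terms together use at most $\frac12k^2\Lambda^5\|b\|_2^2=\frac\lambda2\|b\|_2^2$, and the unused part is again a sum of squares. Taking $J$ polynomially large and rounding the coefficients gives (4). $\square$

When all $f_{t,c}$ vanish, we call the result the *flat task*. All ways of acting are almost equally good in it, but each decision is good only near one belief. We can therefore plant a bonus on any set of beliefs without affecting the task elsewhere.

**Lemma 2** *There is an absolute constant $\kappa$ with the following property. Let $0<\delta\le1/2$, $\sigma=\delta/14$, and $\epsilon=(\delta/|E|)^\kappa$. There is a task $\mathcal T_0$ of size polynomial in $|E|/\delta$. For each step $t$ and each $P\subseteq\mathcal R_t$, there is also a task $\mathcal T_{t,P}$ that adds to $\mathcal T_0$ one declaration at step $t$ for each $z\in P$. They satisfy:*

*(a) The new declaration $z$ is returned only at samples $(t,b)$ with $\|b-z\|<\sigma$. Replies without new declarations are the same as in $\mathcal T_0$.*

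*(b) If some policy has $\Pr[b_t\in P]\ge\eta$, then every $\epsilon$-optimal policy for $\mathcal T_{t,P}$, with probability at least $\eta-\delta/10$, makes a new declaration $z$ with $\|b_t-z\|<\sigma$.*

**Proof.** Put $h=\sigma^2/8$ and $\xi=h\delta/(32H)$. Let $\mathcal T_0$ be the flat task with error $\xi$. We rescale the rewards at the end.

Fix $t$ and $a$. Let $\rho$ be the reward function of $\mathcal T_0$, and let $\rho^\circ=\lambda\Phi+\lambda(H-1-t)G_a$. By Lemma 1, $\rho^\circ$ satisfies (1). If $\alpha_{z,a}$ is an optimal reward vector at $z$, then for every $b$,

$$\alpha_{z,a}\cdot b=2\alpha_{z,a}\cdot\frac{b+z}2-\alpha_{z,a}\cdot z\le2\rho^\circ\Big(\frac{b+z}2\Big)-\rho^\circ(z)+3\xi\le\rho(b)-\frac{\|b-z\|^2}4+4\xi.$$

Let the new declaration $z$, made with action $a$, pay $\alpha_{z,a}(s)+h$ regardless of the question and answer. Its expected reward exceeds $\rho$ by $h$ at $z$, and by at most $h$ everywhere. It is strictly below $\rho$ when $\|b-z\|\ge\sigma$, because $h+4\xi<\sigma^2/4$. This proves (a).

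Put $v=\lambda H\Phi(b_0)$. By (5), the optimal value is at least $v+h\eta-H\xi$. A policy for which the event in (b) has probability $\eta'$ has value at most $v+h\eta'+H\xi$. If this policy is within $h\delta/32$ of optimal, then $\eta'\ge\eta-3\delta/32$.

Finally, divide the rewards of all these tasks by a common bound. The bound is polynomial in $|E|/\delta$ and does not depend on $P$, so (b) holds for a suitable $\kappa$. $\square$

We can now state the first converse.

**Theorem 3** *Let $E$ be any environment, let $0<\delta\le1/2$, and let $\epsilon=(\delta/|E|)^\kappa$.*

*(i) If a point-based planner always returns an $\epsilon$-optimal policy, then on $\mathcal T_0$ its samples form an essential $\delta$-cover at every step. In particular, it takes at least $\mathcal N(\delta)$ samples.*

*(ii) If a point-based planner takes at most $Q$ samples per step, and on every task returns an $\epsilon$-optimal policy with probability at least $1/2$, then $Q\ge\sqrt{\mathcal N(\delta)/2}$.*

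**Proof.** (i) Let $B$ be the set of samples at step $t$ in a run on $\mathcal T_0$, and suppose that it is not an essential $\delta$-cover. Put

$$P=\{b\in\mathcal R_t:\operatorname{dist}(b,B)>\delta/2\}.$$

By Lemma 2(a), the same random choices produce the same run on $\mathcal T_{t,P}$. The resulting policy makes no new declaration, which contradicts (3) and Lemma 2(b).

(ii) Fix $t$. All samples below are those at step $t$. Call a belief $x$ *popular* if, with probability at least $1/(2Q)$, the run on $\mathcal T_0$ has a sample at distance less than $3\sigma$ from $x$. Let $B$ be a maximal $6\sigma$-separated set of popular beliefs. The open balls of radius $3\sigma$ around its points are disjoint, so $|B|\le2Q^2$. We claim that $B$ is an essential $\delta$-cover.

Suppose not, and define $P$ from $B$ as above. Take one successful run on $\mathcal T_{t,P}$, and let $X$ be the set of its samples at distance less than $\sigma$ from $P$. Then $|X|\le Q$. By (3) and both parts of Lemma 2, the policy returned by this run reaches

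$$P'=\{b\in\mathcal R_t:\operatorname{dist}(b,X)<2\sigma\}$$

with probability at least $\delta/4-\delta/10>\delta/8$.

Now plant the bonus on $P'$. Since $\delta/8>\delta/10$, every successful run on $\mathcal T_{t,P'}$ receives a new declaration, and so has a sample at distance less than $\sigma$ from $P'$. Up to the first such sample, it coincides with the run on $\mathcal T_0$ that uses the same random choices. Hence, with probability at least $1/2$, the run on $\mathcal T_0$ samples at distance less than $3\sigma$ from $X$.

Some $x\in X$ is therefore popular. It satisfies $\operatorname{dist}(x,B)<6\sigma$ and $\operatorname{dist}(x,P)<\sigma$. Since $7\sigma=\delta/2$, this contradicts the definition of $P$. $\square$

By Theorems 1 and 3, polynomially many samples suffice for a family of environments if and only if its essential covering number is polynomial. The planted tasks may be large, however, and an algorithm that reads an explicit reward table need not be point-based. Our second converse uses only small, explicit tasks and applies to every algorithm.

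**Definition 3** A $\delta$-separated set of beliefs is *$p$-attainable at step $t$* if, for each of its points $x$, some policy satisfies $\Pr[\|b_t-x\|\le(\delta/4n)^3]\ge p$.

**Theorem 4** *Fix $k$. There is a randomized algorithm that takes an environment $E$, a step $t$, numbers $\delta,p\in(0,1]$, and a $k$-CNF formula in $m\ge2$ variables. It outputs a task on $E$ and numbers $v,\epsilon$. Its running time and $1/\epsilon$ are polynomial in $|E|m/(\delta p)$, and:*

*(i) If the formula is unsatisfiable, then $V^*<v-\epsilon$.*

*(ii) If the formula is satisfiable and some $\delta$-separated set of $2^m$ beliefs is $p$-attainable at step $t$, then $V^*>v+\epsilon$ with probability at least $1/7$.*

**Proof.** We hash beliefs to truth assignments. Put $g=1/(8m)$. Choose a 1-periodic, piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals 0 on $[g,\frac12-g]$ and 1 on $[\frac12+g,1-g]$, with $|\chi'|=O(m)$ and $|\chi''|=O(m^2)$. Put $D=\lceil nm/\delta\rceil$.

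For $j=1,\dots,m$, draw $w_j\in[0,D]^S$ and $\theta_j\in[0,1)$ uniformly and independently. The algorithm uses only their roundings $\tilde w_j,\tilde\theta_j$ down to multiples of $g/4$. Define

$$x_j(b)=\chi(\tilde w_j\cdot b+\tilde\theta_j),\qquad f(b)=\frac12-\sum_{\text{clauses }C}\ \prod_{\ell\in C}\big(1-\ell(b)\big),$$

where $\ell(b)$ is $x_j(b)$ for a positive literal of variable $j$ and $1-x_j(b)$ for a negative one. We may assume that each clause has distinct variables. The sum is then the expected number of violated clauses when each variable $j$ is independently true with probability $x_j(b)$.

The function $f$ is $\Lambda$-simple for a polynomial $\Lambda$. Apply Theorem 2 with $\xi=p/(16H)$ and two declarations, taking $f_{t,1}=f$ and all other functions zero. Before rescaling,

$$\Big|V^*-\lambda H\Phi(b_0)-\max_\pi\mathrm E^\pi\max\{0,f(b_t)\}\Big|\le p/16.\tag{6}$$

If the formula is unsatisfiable, then $f\le-1/2$ everywhere, and the maximum in (6) is zero.

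Now fix a satisfying assignment and a set $X$ of $2^m$ beliefs as in (ii). Let $I_j=[2g,\frac12-2g]$ if variable $j$ is false, and let $I_j$ be this interval shifted by $\frac12$ if it is true. Call $x\in X$ a *hit* if $w_j\cdot x+\theta_j\bmod1$ lies in $I_j$ for all $j$. Each $x$ is a hit with probability

$$u=2^{-m}(1-1/m)^m\ge2^{-m}/4.$$

Two distinct points $x,x'\in X$ differ by at least $\delta/n$ in some coordinate. Given the other coordinates of $w_j$, the number $w_j\cdot(x'-x)$ is uniform on an interval of length at least $m$. Its density modulo 1 is therefore at most $1+1/m$. Also, $w_j\cdot x+\theta_j\bmod1$ is uniform and independent of $w_j$. Both points are thus hits with probability at most $(1+1/m)^mu^2\le eu^2$. By the second-moment inequality, a hit exists with probability at least

$$\frac{(2^mu)^2}{2^mu+e(2^mu)^2}\ge\frac1{4+e}>\frac17.$$

A volume comparison gives $2^m\le(1+2/\delta)^n$, so $m\le2n/\delta$. If $b$ is within $(\delta/4n)^3$ of a hit $x$, then, because the entries of $b-x$ sum to zero,

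$$|w_j\cdot(b-x)|\le\frac D2\Big(\frac{\delta}{4n}\Big)^3\le\frac{m\delta^2}{64n^2}\le\frac g2.$$

Rounding contributes at most another $g/2$. The numbers $x_j(b)$ are therefore exactly the satisfying assignment, and $f(b)=1/2$. Since $X$ is $p$-attainable, the maximum in (6) is at least $p/2$.

Compute $\lambda H\Phi(b_0)+p/4$ to within $p/16$, call the result $v$, and take $\epsilon=p/16$. Dividing the rewards, $v$, and $\epsilon$ by the polynomial bound on the rewards completes the proof. $\square$

The reduction does not need to know the attainable beliefs or how to reach them. In an open-loop environment, every separated subset of $\mathcal R_t$ is 1-attainable, so we may take $m=\lfloor\log_2\mathcal N(\delta)\rfloor$. Planning in such an environment is then at least as hard as a satisfiability problem with about as many assignments as there are points in the cover.

We next combine the two constructions. Let $\mathcal E$ be any family of environments.

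- $\mathcal E$ is *tractable* if a randomized algorithm estimates $V^*$ to within $\epsilon$, with probability at least $2/3$, in time polynomial in $|E|$, the task size, and $1/\epsilon$.
- $\mathcal E$ has *small optimal reachable spaces* if there is a polynomial $W$ with the following property. For every $E\in\mathcal E$, task, and $\epsilon$, there are an $\epsilon$-optimal policy $\pi$ and sets $B_t$ of size at most $W(|E|/\epsilon)$ such that $\mathrm E^\pi\operatorname{dist}(b_t,B_t)\le\epsilon$ for all $t$.

The second property is the relaxed condition of [9], required of every task. The sets may depend on the task, but the bound on their size may not.

By *ETH* we mean the following nonuniform form of the exponential time hypothesis [10]: for some $c>0$ and all sufficiently large $m$, deciding 3-SAT in $m$ variables requires circuits of size $2^{cm}$.

**Theorem 5** *Assume ETH. For every family $\mathcal E$ of environments, the following are equivalent:*

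*(i) $\mathcal N(\delta)$ is bounded on $\mathcal E$ by a polynomial in $|E|/\delta$.*

*(ii) $\mathcal E$ has small optimal reachable spaces and is tractable.*

**Proof.** Definition 1 and Theorem 1 show that (i) implies (ii).

Assume (ii). Fix $E\in\mathcal E$, a step $t$, and $\delta\le1/2$ with $1/\delta$ an integer. Take $\sigma$ and $\epsilon$ from Lemma 2, and put

$$r=(\sigma/4n)^3,\qquad\epsilon'=\min\{\epsilon,\,r\delta/16\},\qquad p=\frac{\delta}{16\lceil W(|E|/\epsilon')\rceil}.$$

Let $B$ be a maximal $\sigma$-separated set that is $p$-attainable at step $t$.

We first bound $|B|$. Let $m=\lfloor\log_2|B|\rfloor$, which we may assume is large. As before, $m\le2n/\sigma$. Theorem 4 and tractability give a randomized algorithm for 3-SAT in $m$ variables that runs in time polynomial in $|E|/\delta$. Repeat it until its error probability is below the reciprocal of the number of formulas, which is $2^{O(m^3)}$. Fixing $E$, the parameters, and the random bits then gives a circuit of size polynomial in $|E|/\delta$. By ETH, $|B|<2^{m+1}$ is polynomial in $|E|/\delta$ as well.

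We now show that $B$ is an essential $\delta$-cover. Otherwise, put $P=\{b\in\mathcal R_t:\operatorname{dist}(b,B)>\delta/2\}$. For the task $\mathcal T_{t,P}$ and accuracy $\epsilon'$, take the policy and the set $B_t$ provided by (ii).

By (3) and Lemma 2(b), this policy has $\operatorname{dist}(b_t,P)<\sigma$ with probability at least $\delta/8$. By Markov's inequality, it has $\operatorname{dist}(b_t,B_t)>r$ with probability at most $\delta/16$. Hence some $x\in B_t$ satisfies

$$\Pr\big[\|b_t-x\|\le r\ \text{ and }\ \operatorname{dist}(b_t,P)<\sigma\big]\ge p.$$

This point is within $2\sigma$ of $P$, and so is more than $5\sigma$ from $B$. It could be added to $B$, contrary to maximality. $\square$

The NP-hardness result in [9] exhibits one family in which small optimal reachable spaces are not enough. Theorem 5 shows that they are never enough, unless the whole essential reachable space is already small.

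## 5 Applying the Converse

With Theorems 4 and 5, we can prove hardness by counting beliefs.

### 5.1 Search Problems and Deterministic Environments

Call $E$ a *search environment* if, for every reachable belief and action, at most one possible observation leaves the state uncertain. All open-loop environments have this property. So does Tag on any map, when the robot's initial position is known: the robot either sees the target or fails to see it.

**Proposition 1** *Assume ETH. Let $\mathcal E$ consist of search environments, or of environments with deterministic transitions and observations. Then $\mathcal E$ is tractable if and only if its essential covering number is polynomial.*

**Proof.** Every task has an optimal policy whose action is a deterministic function of $t$ and $b_t$. In a search environment, each belief visited by this policy has at most one successor that is not a point mass. The policy thus visits at most $1+nt$ beliefs at step $t$. In a deterministic environment, the initial state determines the history, so it visits at most $n$. Theorem 5 applies in both cases. $\square$

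### 5.2 Sparse Beliefs, Smooth Beliefs, and Circulant Matrices

The bounds in [9] have exponents that grow with the number of hidden values, the support size, the number of basis vectors, or the number of circulant actions. This growth cannot be avoided by any algorithm.

**Proposition 2** *Assume ETH. A polynomial-time approximation algorithm for either of the following families has exponent $\Omega(d)$:*

*(i) open-loop environments whose beliefs lie in the convex hull of fixed, affinely independent rational beliefs $v_0,\dots,v_d$;*

*(ii) open-loop environments with $d+1$ circulant transition matrices.*

**Proof.** Fix $d$, and let $L$ be a large integer.

For (i), start at $v_0$. For $0\le i\le d$ and $1\le j\le L$, let action $(i,j)$ redraw the state from $v_i$ with probability $1/j$. Taking $j=1,\dots,L$ in turn reaches every average of $L$ vertices.

For (ii), start at $0\in\mathbb Z_n$, where $n$ is a product of distinct primes $p_1,\dots,p_d$. Include an idle action. Let action $i$, with probability $1/L$, add a uniformly random multiple of $n/p_i$. After $k_i$ uses of this action, the residue modulo $p_i$ is nonzero with probability $(1-1/p_i)(1-(1-1/L)^{k_i})$. Every choice of $k_1,\dots,k_d<L$ can be realized at step $dL$.

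In both cases we obtain $\Omega(L^d)$ reachable beliefs with separation $\Omega(1/L)$. Theorem 4 reduces 3-SAT in $d\log_2L-O(1)$ variables to instances whose size and inverse accuracy are $L^{O(1)}$, with an exponent independent of $d$. The claim follows from ETH. $\square$

### 5.3 Passive Observation

The assumption of small optimal reachable spaces cannot be dropped from Theorem 5. Consider an environment with one action and a hidden index $i$, uniform in $\{1,\dots,m\}$. It emits $m$ random bits and copies the $i$th into a hidden register. This takes $O(m^2)$ states.

The $2^m$ final beliefs are equally likely, and their distances are $2/m$ times the Hamming distances of the bit strings. An essential $1/8$-cover must bring half of them within $1/4$ of a center. The strings near one center have Hamming diameter at most $m/4$, so $\mathcal N(1/8)=2^{\Omega(m)}$.

The value of any task on this environment can nevertheless be estimated by simulation, because no decision affects the beliefs. Estimating the value is thus easy, while by Theorem 3 point-based planning requires exponentially many samples.

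## 6 Conclusion

Once unlikely beliefs are discounted, the covering number determines the worst-case cost of point-based planning in every environment, up to polynomials. Under ETH, it also determines tractability for all algorithms in every family with small optimal reachable spaces. Convexity offers no way around these bounds, because ordinary rewards can express nonconvex objectives through entropy shaping.

Better guarantees must therefore exploit the particular reward, or average over observations without representing the beliefs that they produce. We have not characterized when the second approach succeeds, and this remains open.
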